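\documentclass{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage[left=2.5cm,right=2.5cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Sharp Bounds for Nonlinear Cone Separation with Prescribed Seminorms in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
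\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
\begin{abstract}
G\"unther, Khazayel and Tammer separate cones by Bishop-Phelps type functions $x^*+\alpha\psi$, where $x^*$ is linear, $\alpha\ge0$, and $\psi$ is an arbitrary seminorm. We determine how much the choice of the seminorm can achieve if it is restricted to a list of $m$ seminorms that is fixed before the cones are known. In $\R^n$, $n\ge3$, consider a closed convex cone inside a fixed circular cone of half-angle $\pi/4$, and a closed cone whose unit vectors have distance at least $\eps$ from it. For the best list, which may depend on $\eps$, the worst-case number of Bishop-Phelps type functions whose maximum strictly separates the two cones has the exact order
$1+\eps^{-(n-2)/2}/\log(2m)$,
with constants depending only on $n$. So $m$ seminorms save at most a factor of order $\log(2m)$ over linear functions, and this saving is attained until one function is left. For a single seminorm we prove the lower bound $(c/\eps)^{(n-2)/2}$, with an absolute constant $c$ and a convex cone that does not depend on $\eps$.
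\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Cone separation, Bishop-Phelps cone, seminorm, lower bound, polyhedral approximation, metric entropy
\end{flushleft}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 52A27, 41A46, 46A22, 90C29
\end{flushleft}

\section{Introduction}

A convex cone and a nonconvex cone that meet only at the origin can in general not be separated by a hyperplane. In finite dimensions, for closed cones of which the convex one is pointed, Henig \cite{Henig} showed that a third convex cone does the job. For applications one wants a formula for this cone. Kasimbeyli \cite{Kasimbeyli} proposed to use the cones of Bishop and Phelps \cite{BP}, which are described by a norm and a linear function. G\"unther, Khazayel and Tammer \cite{GKT} allowed an arbitrary seminorm $\psi$ on the underlying space $E$ and worked with
\begin{equation}\label{eq:bp}
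\varphi=x^*+\alpha\psi,\qquad x^*\in E^*,\quad\alpha\ge0 .
\end{equation}
With their sign convention, a function $\varphi$ \textbf{strictly separates} the cones $-K$ and $A$ if
\begin{equation}\label{eq:sep}
\varphi<0\ \mbox{ on } -K\setminus\{0\}\qquad\mbox{and}\qquad\varphi>0\ \mbox{ on } A\setminus\{0\}.
\end{equation}
Let $\psi$ be a norm on $E=\R^n$, and let $K$ and $A$ be nontrivial closed cones with $K$ pointed. Denote their intersections with the unit sphere of $\psi$ by $B_K$ and $B_A$. By \cite[Th.~5.9 and 5.12]{GKT}, a function \eqref{eq:bp} with \eqref{eq:sep} exists if and only if
\begin{equation}\label{eq:hull}
\cl\conv(B_A\cup\{0\})\,\cap\,\cl\conv(-B_K)=\emptyset .
\end{equation}
Further results on conditions of this kind are given in \cite{GGMT,GKT2}.

Even for convex $K$, condition \eqref{eq:hull} is much stronger than $A\cap(-K)=\{0\}$. There are two natural ways to close the gap. The first is to change the seminorm. Every closed convex cone with a closed bounded base is a Bishop-Phelps cone for some equivalent norm (Petschke \cite{Petschke}), but that norm is built from the cone. The second is to combine several functions. This is done in classification (Gasimov and Ozturk \cite{GO}) and in the recent separation theorems of Garc\'{\i}a-Casta\~no and Melguizo-Padial \cite{GM}, where finite unions of cones are obtained by compactness. We use maxima of functions \eqref{eq:bp}, so that the separating cone stays convex as in \cite{GKT,Henig}.

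Our aim is to find the exact trade-off between these two ways. A family of $m$ seminorms on $\R^n$, $n\ge3$, is chosen first. Then we are given a closed convex cone $-K$ inside a fixed circular cone of half-angle $\pi/4$, and a closed cone $A$ whose Euclidean unit vectors have distance at least $\eps\in(0,\frac12]$ from $-K$. Let $N(\eps,m)$ be the number of functions \eqref{eq:bp} that a strictly separating maximum needs in the worst case, if the family is chosen optimally for the given $\eps$. Our main result (Theorem~\ref{th:main}) states that
\begin{equation}\label{eq:main}
\left\lceil c_n\,\frac{\eps^{-(n-2)/2}}{\log(2m)}\right\rceil\ \le\ N(\eps,m)\ \le\ \left\lceil c_n'\,\frac{\eps^{-(n-2)/2}}{\log(2m)}\right\rceil\qquad\mbox{for all } m\ge1,
\end{equation}
where $c_n,c_n'>0$ depend only on $n$. The lower bound assumes nothing about the smoothness, rotundity or conditioning of the seminorms. For $m=1$ we also obtain bounds that are uniform in the dimension (Theorem~\ref{th:one}).

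The closest quantitative results come from convex geometry. For linear functions, the order $\eps^{-(n-2)/2}$ goes back to Dudley \cite{Dudley74}; see Arya, da Fonseca and Mount \cite{AFM} for refinements. Gaubert, McEneaney and Qu \cite{GMQ} proved analogous bounds for maxima of quadratic functions with a common Hessian. Bronshtein \cite{Bronshtein} determined the metric entropy of convex sets, and his theorem yields the case of \eqref{eq:main} in which the upper bound equals one. We are not aware of earlier lower bounds that cover arbitrary seminorms.

A routine count of sign patterns gives the lower bound in \eqref{eq:main} with $\log(m/\eps)$ in place of $\log(2m)$. This leaves open whether a single, sufficiently irregular norm can beat linear functions by an unbounded factor. The question is not settled by a better count of this type. Indeed, \eqref{eq:bp} is a linear function of $(x,\psi(x))$, and for intersections of many halfspaces in dimension at least four the logarithmic loss does occur (Csik\'os, Mustafa and Kupavskii \cite{CMK}). We remove the loss by perturbing a paraboloid at random on many scales. For the upper bound, the difficulty is that a bounded number of norms must be useful at all boundary points of all convex cones under consideration. We build norms that repeat one local shape periodically.

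Section~\ref{sec:prelim} fixes the notation and reduces the problem to convex functions on a hyperplane. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the constructions for the lower and the upper bound. The results on cones are derived in Section~\ref{sec:main}, and Section~\ref{sec:concl} comments on their scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Classical Tools}

We fix $n\ge3$ and put
$$
d:=n-1,\qquad s:=n-2,\qquad E:=\R^n=\R^d\times\R .
$$
The Euclidean norm is $|\cdot|$, the closed unit ball of $\R^j$ is $\B^j$, and all distances are Euclidean. The cardinality of a set $X$ is $\#X$. We write $a\lesssim b$ if $a\le cb$ for a constant $c>0$ that depends only on $n$, and $a=O(b)$ if $|a|\lesssim b$. An affine function $T$ \emph{supports} a convex function $f$ at $p$ if $T\le f$ and $T(p)=f(p)$.

The following facts are due to John \cite{John}, to Bronshtein \cite{Bronshtein}, and to Dudley \cite{Dudley78} and Sauer \cite{Sauer}, respectively.

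\begin{lemma}\label{lem:tools}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] For every compact convex set $Z\subseteq\R^j$ with nonempty interior there are $c\in\R^j$ and an invertible matrix $H$ with $c+H\B^j\subseteq Z\subseteq c+jH\B^j$.
\item[$2^\circ$] For $\theta\in(0,1]$ there is a family of at most $\exp(O(\theta^{-s/2}))$ compact convex sets such that every nonempty compact convex subset of $\B^d$ is within Hausdorff distance $\theta$ of one of them.
\item[$3^\circ$] If $u$ ranges over a linear space of dimension at most $j$ of real functions on a finite set $X$, then there are at most $(\#X+1)^j$ different sets $\{x\in X\mid u(x)>0\}$.
\end{itemize}
\end{lemma}

\subsection{Cones and Separation Numbers}

Let $\mathcal K$ be the set of all cones $K\subseteq E$ of the form
\begin{equation}\label{eq:section}
-K=\R_+\cdot(C\times\{1\}),\qquad C\subseteq\B^d\mbox{ nonempty, compact and convex}.
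\end{equation}
For $K\in\mathcal K$ and $\eps\in(0,\frac12]$, the largest cone whose unit vectors have distance at least $\eps$ from $-K$ is
$$
A_\eps(K):=\{a\in E\mid\dist(a,-K)\ge\eps|a|\}.
$$
It is closed, and it contains $(0,-1)$.

\begin{definition}
Let $\Psi$ be a nonempty family of seminorms on $E$. The separation number $N_\Psi(K,\eps)$ is the least $N$ for which some function
$$
\varphi=\max_{1\le i\le N}\,(x_i^*+\alpha_i\psi_i),\qquad x_i^*\in E^*,\quad\alpha_i\ge0,\quad\psi_i\in\Psi,
$$
strictly separates $-K$ and $A_\eps(K)$. We put $N(\eps,m):=\min_{\#\Psi\le m}\ \sup_{K\in\mathcal K}N_\Psi(K,\eps)$.
\end{definition}

\begin{remark}\label{rem:cover}
If $\Psi$ consists of norms, then $N_\Psi(K,\eps)$ is the least number of nontrivial closed cones with union $A_\eps(K)$ such that each of them satisfies \eqref{eq:hull} for some norm in $\Psi$. One inequality follows by applying \cite[Th.~5.9]{GKT} to each of these cones. For the other, apply \cite[Th.~5.12]{GKT} to the subcones of $A_\eps(K)$ on which a given term attains the maximum.
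\end{remark}

\begin{lemma}\label{lem:chart}
Assume that $K$ and $C$ are as in \eqref{eq:section} and $\eps\in(0,\frac12]$. Then:
\begin{itemize}
\item[$1^\circ$] If $|x|\le1$ and $\dist(x,C)\ge2\eps$, then $(x,1)\in A_\eps(K)$.
\item[$2^\circ$] A sublinear function $\varphi$ strictly separates $-K$ and $A_\eps(K)$ if $\varphi(x,1)<0$ for all $x\in C$, and $\varphi(x,1)>0$ for all $x\in2\B^d$ with $\dist(x,C)\ge\eps$.
\item[$3^\circ$] For every convex $f:\R^d\to\R$ there is a norm $\psi$ on $E$ such that $\psi(\cdot,1)-f$ is constant on $2\B^d$.
\end{itemize}
\end{lemma}

\begin{proof}
\begin{itemize}
\item[$1^\circ$] For $c\in C$ and $t\ge0$ we have $2\eps\le|x-c|\le|x-tc|+|1-t|\le\sqrt2\,|(x,1)-t(c,1)|$. Moreover, $|(x,1)|\le\sqrt2$.
\item[$2^\circ$] Take $(x,t)\in A_\eps(K)\setminus\{0\}$. If $|x|\le2t$, we may assume $t=1$. Then $\dist(x,C)\ge\dist((x,1),-K)\ge\eps$, so $\varphi(x,1)>0$. If $|x|>2t$, choose $c\in C$. The open segment from $(x,t)$ to $(c,1)$ contains a point $(x',t')$ with $|x'|=2t'$. This point is the origin or satisfies $\dist(x'/t',C)\ge1$. Hence $\varphi(x',t')\ge0>\varphi(c,1)$, and convexity gives $\varphi(x,t)>0$.
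\item[$3^\circ$] Let $\mathcal A$ be the bounded set of all $(v,b)$ such that $\langle v,\cdot\rangle+b$ supports $f$ at a point of $2\B^d$. Choose $b_0$ with $\langle v,x\rangle+b+b_0\ge3$ for all $(v,b)\in\mathcal A$ and $x\in2\B^d$. The norm
$$
\psi(x,t):=\max\Big\{|(x,t)|,\ \sup_{(v,b)\in\mathcal A}|\langle v,x\rangle+(b+b_0)t|\Big\}
$$
satisfies $\psi(\cdot,1)=f+b_0$ on $2\B^d$.
\end{itemize}
\end{proof}

On the hyperplane $\R^d\times\{1\}$ a seminorm is a convex function. This leads to the next notion.

\begin{definition}
Let $\mathcal F$ be a family of convex functions $\R^d\to\R$. A \emph{cut} for a set $C\subseteq\R^d$ is a function $u=\alpha f-\ell$, with $f\in\mathcal F$, $\alpha\ge0$ and $\ell$ affine, such that $u<0$ on $C$. The cut \emph{removes} the point $p$ if $u(p)>0$.
\end{definition}

\section{Convex Sets That Require Many Cuts}\label{sec:lower}

In this section, $\mathcal F$ is a family of at most $m$ convex functions on $\R^d$, and $h\in(0,1]$. We write the points of $\R^d$ as $(y,z)\in\R^s\times\R$ and put $e:=(0,1)$. For an affine function $\lambda$, the coefficient of $z$ is denoted by $\partial_z\lambda$.

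\subsection{Perturbed Paraboloids}

A \emph{profile} is a function $g\in C^2(\R^s)$ such that, at every $y$, the eigenvalues of its Hessian lie in $[1,3]$ and $0\le g(y)-|y|^2\le\sqrt h$. Consider the grid $Y:=h\Z^s\cap\B^s$, which satisfies $\#Y\gtrsim h^{-s}$. For a profile $g$ and $y\in Y$ we define
\begin{gather*}
\Gamma:=\{(y',g(y'))\mid|y'|\le2\},\qquad p_y:=(y,\,g(y)-h^2/4),\\
D_y(y',z'):=z'-g(y)-\langle\nabla g(y),y'-y\rangle .
\end{gather*}
The points $p_y$ are called \emph{test points}. We have $D_y(p_y)=-h^2/4$, and Taylor's formula gives
\begin{align}
\tfrac12|y'-y|^2&\le D_y(y',g(y'))\le\tfrac32|y'-y|^2&&\mbox{for all } y'\in\R^s,\label{eq:taylor}\\
\tfrac14|y'-y|^2&\le D_y(p_{y'})\le\tfrac32|y'-y|^2&&\mbox{for all } y'\in Y\setminus\{y\}.\label{eq:depth}
\end{align}

\begin{lemma}\label{lem:affine}
Assume that $\lambda$ is affine, $\lambda>0$ on $\Gamma$, and $\lambda(p_y)<0$. Then $t:=\partial_z\lambda>0$ and
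$$
|\lambda(y',z')/t-D_y(y',z')|\le h^2+2h|y'-y|\qquad\mbox{for all }(y',z')\in\R^d .
$$
In particular, $\lambda(p_{y'})<0$ implies $|y'-y|\le12h$.
\end{lemma}

\begin{proof}
From $\lambda(p_y)<0<\lambda(p_y+\frac{h^2}4e)$ we get $t>0$ and $(\lambda/t-D_y)(y',z')=b+\langle v,y'-y\rangle$ with $0<b<h^2/4$. If $v\ne0$, evaluate $\lambda$ at the point of $\Gamma$ above $y-hv/|v|$. By \eqref{eq:taylor}, $0<\frac32h^2+\frac14h^2-h|v|$, so $|v|\le2h$. If $y'\ne y$ and $\lambda(p_{y'})<0$, then \eqref{eq:depth} yields $\frac14|y'-y|^2\le3h|y'-y|$.
\end{proof}

\subsection{Localization of Cuts}

An affine cut removes only neighbouring test points, while a nonlinear cut may remove all of them. The next lemma shows that for a suitable profile every cut acts on boundedly many clusters, whose size in grid units does not depend on $h$. Step~4 of its proof adapts the idea of the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}.

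\begin{lemma}\label{lem:local}
There are a number $R$ with $1\le R\lesssim m^6$, a profile $g$, a finite set $W\subseteq6\B^d$ and a set $Y_0\subseteq Y$ with $\#Y_0\ge\frac12\#Y$ such that:
\begin{itemize}
\item[$1^\circ$] $D_y\ge0$ on $W$ for every $y\in Y_0$.
\item[$2^\circ$] For every cut $u$ for $\Gamma\cup W$, the set $X_u:=\{y\in Y_0\mid u(p_y)>0\}$ can be covered by $13^s$ closed balls of radius $4Rh$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta:=c_1m^{-2}$, $L:=1/\delta$ and $R:=c_2(mL)^2$. Here $c_1\in(0,\frac12]$ is small and $c_2\ge1$ is large, both depending only on $n$. The implicit constants below do not depend on $c_1$ and $c_2$. If $\sqrt h>\delta$, then $Rh\ge1$, and we can take $g=|\cdot|^2$, $W=\emptyset$ and $Y_0=Y$. So assume $\sqrt h\le\delta$.

\medskip\noindent\emph{Step 1: The set $W$.}
Let
$$
\Omega_0:=\{(y,z)\mid|y|^2\le z\le4\},\qquad\Omega:=\Omega_0+2\delta\B^d\subseteq6\B^d,\qquad o:=(0,2).
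$$
For every profile, $\Gamma$ and the test points lie in $\Omega_0+\delta\B^d$. Since $R\ge4$, Lemma~\ref{lem:affine} proves $2^\circ$ for all cuts that are affine on $\Omega$. Let $\mathcal F_0$ consist of those $f\in\mathcal F$ that are not affine on $\Omega$. Subtracting an affine function from $f$ and multiplying by a positive number does not change the set of cuts. So we may assume that each $f\in\mathcal F_0$ satisfies
$$
f\ge0,\qquad f(o)=0,\qquad\max_\Omega f=1=f(w_f)\ \mbox{ for some } w_f\in\Omega ,
$$
and it remains to treat cuts $u=f-\ell$ with $f\in\mathcal F_0$. Because $0\le f\le1$ on $\Omega$, all subgradients of $f$ at points of $\Omega_0+\delta\B^d$ have norm at most $L$.

Put $W:=\{w_f\mid f\in\mathcal F_0\}$ and write $w_f=(y_f,z_f)$. For every profile, $w_f\in\Omega$ implies $g(y_f)-z_f\lesssim\delta$. By \eqref{eq:taylor}, $D_y(w_f)<0$ is possible only if $|y-y_f|\lesssim\sqrt\delta$. Hence at most $O(m\delta^{s/2}h^{-s})$ points $y\in Y$ violate the inequality in $1^\circ$. For small $c_1$ these are at most $\frac14\#Y$ points.

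\medskip\noindent\emph{Step 2: Cuts are steep.}
Let $g$ be any profile, let $u=f-\ell$ be a cut for $\Gamma\cup W$ that removes $p_y$, and let $T$ support $f$ at $p_y$. Then $\lambda:=\ell-T$ satisfies the assumptions of Lemma~\ref{lem:affine}. We claim that
\begin{equation}\label{eq:steep}
t:=\partial_z(\ell-T)\ge1/63 .
\end{equation}
The Hausdorff distance between $\conv\Gamma$ and $\Omega_0\supseteq o+\B^d$ is at most $\frac12$, so $\conv\Gamma\supseteq o+\frac12\B^d$. As $\ell>f\ge0$ on $\Gamma$, we get $|\nabla\ell|\le2\ell(o)$. Since $|w_f-o|\le4$, it follows that $1<\ell(w_f)\le9\ell(o)$. Thus $\lambda(o)\ge\ell(o)>\frac19$. On the other hand, Lemma~\ref{lem:affine} and \eqref{eq:taylor} give $\lambda(o)/t\le D_y(o)+3\le7$. This proves \eqref{eq:steep}.

\medskip\noindent\emph{Step 3: A random profile.}
A \emph{scale} is a number $r=2^jRh\le1$ with an integer $j\ge0$. For each scale, let $Z_r$ be a maximal $r$-separated subset of $\B^s$. Fix a smooth $\chi:\R^s\to[0,1]$ that equals $1$ on $\B^s$ and vanishes outside $2\B^s$. Let the random variables $\xi_{r,b}$, $b\in Z_r$, be independent and uniformly distributed on $\{0,1,\dots,\lfloor\sqrt{r/h}\rfloor\}$. Put
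$$
g(y):=|y|^2+\gamma\sum_r\sum_{b\in Z_r}\xi_{r,b}\,hr\,\chi\Big(\frac{y-b}r\Big).
$$
At each scale the supports have bounded overlap. So scale $r$ contributes $O(\gamma h^{1/2}r^{3/2})$ to $g$ and $O(\gamma\sqrt{h/r})$ to its Hessian. Both sums over $r$ are geometric. We fix $\gamma>0$, depending only on $n$, such that $g$ is always a profile.

Let $f\in\mathcal F_0$ and $y\in Y$, let $r$ be a scale, and let $b\in Z_r$ satisfy $3r\le|b-y|\le9r$. Denote by $\mathcal E(f,y,r,b)$ the event that some cut $f-\ell$ for $\Gamma\cup W$ removes three test points
$$
p_y,\qquad p_{y_1}\ \mbox{ with } |y_1-b|\le r,\qquad p_{y_2}\ \mbox{ with } |y_2-y|\ge12r .
$$

\medskip\noindent\emph{Step 4: The event $\mathcal E(f,y,r,b)$ has probability $O(L\sqrt{h/r})$.}
Fix all random variables except $\xi:=\xi_{r,b}$. The ball $b+2r\B^s$ contains neither $y$ nor a point of
$$
Y_{\mathrm{far}}:=\{y'\in Y\mid|y'-y|\ge12r\},
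$$
which we may assume to be nonempty. Therefore $p_y$, $D_y$ and the points $p_{y'}$ with $y'\in Y_{\mathrm{far}}$ do not depend on $\xi$. Fix $T$ supporting $f$ at $p_y$, and put
$$
F:=f-T,\qquad\sigma:=\max_{y'\in Y_{\mathrm{far}}}\frac{F(p_{y'})}{D_y(p_{y'})} .
$$
These do not depend on $\xi$ either.

Suppose that the event occurs for some value of $\xi$, with the cut $u=f-\ell$. Write $u=F-\lambda$, where $\lambda=\ell-T$, and let $t=\partial_z\lambda$. By Lemma~\ref{lem:affine},
\begin{equation}\label{eq:compare}
F(p_{y'})/t-D_y(p_{y'})=u(p_{y'})/t+O(h|y'-y|)\qquad\mbox{for all } y'\in Y\setminus\{y\}.
\end{equation}
The function $u$ is negative at $p_{y'}+\frac{h^2}4e\in\Gamma$, and $F$ is $2L$-Lipschitz on $\Omega_0+\delta\B^d$. So $u(p_{y'})\le(2L+t)h^2/4$, and \eqref{eq:steep} gives
\begin{equation}\label{eq:small}
u(p_{y'})/t\lesssim Lh^2\le hr\qquad\mbox{for all } y'\in Y .
\end{equation}
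For $y'\in Y_{\mathrm{far}}$, divide \eqref{eq:compare} by $D_y(p_{y'})\ge\frac14|y'-y|^2$. Then \eqref{eq:small} shows $\sigma/t-1\lesssim h/r$, and $u(p_{y_2})>0$ shows $1-\sigma/t\lesssim h/r$. Since $h/r\le1/R$, for large $c_2$ we obtain
\begin{equation}\label{eq:sigma}
\sigma/t=1+O(h/r)\qquad\mbox{and}\qquad|\sigma/t-1|\le1/(254L).
\end{equation}
In particular, $\sigma>0$. Consider the convex function
$$
U:=F/\sigma-D_y=\frac t\sigma\,(F/t-D_y)+\Big(\frac t\sigma-1\Big)D_y ,
$$
which does not depend on $\xi$ or on the cut. If $y'\in Y$ and $|y'-b|\le r$, then $2r\le|y'-y|\le10r$. So \eqref{eq:depth}, \eqref{eq:compare} and \eqref{eq:sigma} yield $U(p_{y'})=u(p_{y'})/\sigma+O(hr)$. By \eqref{eq:small} and $u(p_{y_1})>0$,
\begin{equation}\label{eq:U}
U(p_{y'})\lesssim hr\ \mbox{ for all } y'\in Y\mbox{ with }|y'-b|\le r,\qquad\mbox{and}\qquad-U(p_{y_1})\lesssim hr .
\end{equation}

Next, let $T_1$ support $f$ at $p_{y_1}$, and put $t_1:=\partial_z(\ell-T_1)$. Step~2, applied at $y_1$, gives $t_1\ge1/63$. Also $t-t_1=\partial_z(T_1-T)\le2L$, so that $t\le127Lt_1$. The affine function $(T_1-T)/\sigma-D_y$ supports $U$ at $p_{y_1}$. By \eqref{eq:sigma}, its coefficient of $z$ is
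$$
\frac{t-t_1}\sigma-1=\frac t\sigma\Big(1-\frac\sigma t-\frac{t_1}t\Big)\le-\frac1{508L}.
$$
Consequently,
\begin{equation}\label{eq:growth}
U(p_{y_1}-\Delta e)\ge U(p_{y_1})+\Delta/(508L)\qquad\mbox{for all }\Delta\ge0 .
\end{equation}

Now suppose that the event also occurs for a value $\xi'<\xi$. Put $\Delta:=\gamma(\xi-\xi')hr$. Since $\chi((y_1-b)/r)=1$, the point $p_{y_1}-\Delta e$ is the test point of $y_1$ for the value $\xi'$. The first part of \eqref{eq:U}, applied to $\xi'$, gives $U(p_{y_1}-\Delta e)\lesssim hr$. Together with \eqref{eq:growth} and the second part of \eqref{eq:U}, this shows $\xi-\xi'\lesssim L$. Thus the event occurs for only $O(L)$ of the at least $\sqrt{r/h}$ possible values of $\xi$.

\medskip\noindent\emph{Step 5: The set $Y_0$.}
Call $y\in Y$ exceptional if one of the events $\mathcal E(f,y,r,b)$ occurs. For given $y$ and $r$ there are $O(1)$ choices of $b$. Summing over $f$ and $r$, we see that $y$ is exceptional with probability $O(mL/\sqrt R)$, which is at most $\frac14$ for large $c_2$. Fix a profile with at most $\frac14\#Y$ exceptional points. Let $Y_0$ consist of the nonexceptional points that satisfy the inequality in $1^\circ$. Then $\#Y_0\ge\frac12\#Y$.

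Let $u=f-\ell$ be a cut for $\Gamma\cup W$, and let $y,y_1\in X_u$ satisfy $|y_1-y|\ge4Rh$. Choose the scale $r$ with $4r\le|y_1-y|<8r$, and $b\in Z_r$ with $|y_1-b|\le r$. Then $3r\le|b-y|\le9r$. As $y$ is not exceptional, every $y_2\in X_u$ satisfies $|y_2-y|<12r\le3|y_1-y|$. So $|y_1-y|$ exceeds one sixth of the diameter of $X_u$. By comparison of volumes, a maximal $4Rh$-separated subset of $X_u$ has at most $13^s$ points. This proves $2^\circ$.
\end{proof}

\subsection{A Random Selection of Test Points}

After the localization, sign patterns need to be counted only within one cluster.

\begin{theorem}\label{th:cuts}
There are a nonempty compact convex set $C\subseteq6\B^d$ and a finite set $P\subseteq6\B^d$ with $\#P\gtrsim h^{-s}$ such that $\dist(p,C)\ge h^2/24$ for all $p\in P$, and every cut for $C$ removes $O(\log(2m))$ points of $P$.
\end{theorem}

\begin{proof}
Take $R$, $g$, $W$ and $Y_0$ from Lemma~\ref{lem:local}, and partition $\R^s$ into half-open coordinate cubes of side $Rh$. Each cube $Q$ contains at most $(R+1)^s$ points of $Y_0$. A \emph{trace} in $Q$ is a set
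$$
\{y\in Y_0\cap Q\mid\alpha f(p_y)-\ell(p_y)>0\}
$$
with $f\in\mathcal F$, $\alpha\in\R$ and $\ell$ affine. By Lemma~\ref{lem:tools} ($3^\circ$), there are at most $M:=m((R+1)^s+1)^{n+1}$ traces in $Q$. Put $k:=\lceil\log_2(4M)\rceil\lesssim\log(2m)$.

Colour the points of $Y_0$ red or blue, independently and with equal probabilities. Call a cube spoiled if one of its traces has at least $k$ points and is entirely blue. This has probability at most $M2^{-k}\le\frac14$. So each $y\in Y_0$ is blue and lies in an unspoiled cube with probability at least $\frac14$. Fix a colouring with at least $\frac14\#Y_0$ such points, and let $P$ be the set of their test points. Put
$$
C:=\conv\big(\Gamma\cup W\cup\{p_y\mid y\mbox{ is red}\}\big).
$$

Let $u$ be a cut for $C$. Then $X_u$ is entirely blue, so it has fewer than $k$ points in each unspoiled cube. By Lemma~\ref{lem:local} ($2^\circ$), it meets $O(1)$ cubes. Hence $u$ removes $O(k)$ points of $P$.

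Finally, let $p_y\in P$. By \eqref{eq:taylor}, \eqref{eq:depth} and Lemma~\ref{lem:local} ($1^\circ$), we have $D_y\ge0$ on $C$, whereas $D_y(p_y)=-h^2/4$. Since $g$ is convex and $0\le g\le5$ on $2\B^s$, we have $|\nabla g(y)|\le5$ and $|\nabla D_y|\le6$. This gives $\dist(p_y,C)\ge h^2/24$.
\end{proof}

\section{Approximation of Convex Functions by Prescribed Pieces}\label{sec:upper}

In this section, let $0<\eps\le1$ and $1\le k\le\eps^{-s/2}$. The number $k$ is the factor that we want to save. Given a convex $1$-Lipschitz function $g:\R^s\to\R$, we define, for $y\in3\B^s$ and a \emph{slope} $v\in\R^s$,
$$
g^*(v):=\max_{|y'|\le3}\,(\langle v,y'\rangle-g(y')),\qquad\ell_v:=\langle v,\cdot\rangle-g^*(v),\qquad G(y,v):=g(y)-\ell_v(y).
$$
The function $G$ is nonnegative and convex in each variable. It vanishes if $v$ is a subgradient of $g$ at $y$, and
\begin{equation}\label{eq:four}
G(y',v)-G(y',v')=G(y,v)-G(y,v')-\langle y'-y,v-v'\rangle .
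\end{equation}
For $y\in2\B^s$, put $V(y):=\{v\mid G(y,v)\le\eps\}$. The function $G(y,\cdot)$ is $5$-Lipschitz and satisfies $G(y,v)\ge|v|-1$. So $V(y)$ is a compact convex subset of $2\B^s$ that contains a ball of radius $\eps/5$.

\subsection{Flat Parts and Round Slopes}

The first lemma is a version of the argument of Arya, da Fonseca and Mount \cite{AFM}, who pack regions either in a convex body or in its dual, according to their volume.

\begin{lemma}\label{lem:flat}
Assume that $X\subseteq2\B^s$, and that $U\subseteq2\B^s$ is measurable and contains $V(y)$ for all $y\in X$. Then there is a set of $O\big((k^{-1}+k\vol U)\,\eps^{-s/2}\big)$ slopes such that every $y\in X$ satisfies $G(y,v)\le7\eps$ for one of them.
\end{lemma}

\begin{proof}
For $y\in X$, Lemma~\ref{lem:tools} ($1^\circ$) gives a slope $v_y$ and a centred ellipsoid $Q_y$ with $v_y+Q_y\subseteq V(y)\subseteq v_y+sQ_y$. Let $M_y$ be $\eps/5$ times the polar of $sQ_y$. Then $M_y\subseteq\B^s$, $\vol M_y\cdot\vol Q_y\gtrsim\eps^s$, and
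$$
|\langle a,v-v'\rangle|\le\tfrac25\eps\qquad\mbox{for all } a\in M_y\mbox{ and } v,v'\in V(y).
$$

Let $a\in M_y$, and let $v_0$ and $v_1$ be subgradients of $g$ at $y$ and at $y+a$. We claim that $v_1\in V(y)$. Otherwise some $v\in[v_0,v_1]$ has $G(y,v)=\eps$. Then \eqref{eq:four} gives $G(y+a,v)\ge G(y+a,v_0)+\frac35\eps$. This contradicts the convexity of $G(y+a,\cdot)$, because $G(y+a,v_1)=0$. Now \eqref{eq:four} with $v=v_y$ and $v'=v_1$ yields
\begin{equation}\label{eq:box}
G(y+a,v_y)\le2\eps\qquad\mbox{for all } a\in M_y .
\end{equation}

Let $y,y'\in X$. Suppose first that $y+\frac12M_y$ and $y'+\frac12M_{y'}$ have a common point $y+a$. By \eqref{eq:box}, the affine function $\mu:=G(\cdot,v_{y'})-G(\cdot,v_y)$ satisfies $\mu(y+a)\le2\eps$ and $\mu(y+2a)\ge-2\eps$. Hence $\mu(y)\le6\eps$ and $G(y,v_{y'})\le7\eps$.

Suppose next that $v_y+\frac12Q_y$ and $v_{y'}+\frac12Q_{y'}$ have a common point $v_{y'}+a$. The affine function $\mu:=G(y,\cdot)-G(y',\cdot)$ satisfies $\mu(v_{y'}+a)\le\eps$ and $\mu(v_{y'}+2a)\ge-\eps$. Hence $\mu(v_{y'})\le3\eps$ and $G(y,v_{y'})\le4\eps$.

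Among the $y\in X$ with $\vol M_y\ge k\eps^{s/2}$, choose a maximal family for which the sets $y+\frac12M_y\subseteq3\B^s$ are disjoint. It has $O(k^{-1}\eps^{-s/2})$ members. The other $y\in X$ satisfy $\vol Q_y\gtrsim k^{-1}\eps^{s/2}$. Among them, choose a maximal family for which the sets $v_y+\frac12Q_y\subseteq U$ are disjoint. It has $O(k\eps^{-s/2}\vol U)$ members. By maximality, the slopes $v_y$ of the two families have the required property.
\end{proof}

Put $\kappa:=1/(4k^2)$. We call a slope $v$ \emph{round} if there is a point $y_v\in3\B^s$, necessarily unique, such that
\begin{equation}\label{eq:round}
G(y_v,v)=0\qquad\mbox{and}\qquad G(y,v)\ge\kappa|y-y_v|^2\ \mbox{ for all } y\in3\B^s .
\end{equation}
The set $S$ of round slopes is closed. We estimate its volume by the standard method of sliding paraboloids (compare Savin \cite{Savin}).

\begin{lemma}\label{lem:round}
We have $\vol(2\B^s\setminus S)\lesssim k^{-2}$.
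\end{lemma}

\begin{proof}
For $v,v'\in S$, \eqref{eq:four} and \eqref{eq:round} give $\langle v-v',y_v-y_{v'}\rangle\ge2\kappa|y_v-y_{v'}|^2$. Hence $\Phi(v):=v-2\kappa y_v$ is $1$-Lipschitz on $S$. Given $w\in\R^s$, let $\bar y$ minimize $g(y)-\kappa|y|^2-\langle w,y\rangle$ over $3\B^s$. Then $v:=w+2\kappa\bar y$ is round with $y_v=\bar y$, and $\Phi(v)=w$. Thus $\Phi(S\cap2\B^s)\supseteq(2-6\kappa)\B^s$, and so $\vol(S\cap2\B^s)\ge\vol((2-6\kappa)\B^s)$.
\end{proof}

\subsection{Periodic Pieces}

We put $\theta:=k^{-2/s}$ and $\beta:=16s$. We need a form of Bronshtein's theorem with approximation from the inside.

\begin{lemma}\label{lem:inner}
There is a family $\mathcal Z$ of at most $\exp(O(k))$ nonempty compact convex subsets of $\beta\B^d$ with the following property. For every compact convex $Z\subseteq\beta\B^d$ that contains a ball of radius $1/(2k)$, some $Z'\in\mathcal Z$ satisfies $Z'\subseteq Z\subseteq Z'+O(\theta)\B^d$.
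\end{lemma}

\begin{proof}
Take $c$ and $H$ for $Z$ as in Lemma~\ref{lem:tools} ($1^\circ$). Then $|c|\le\beta$, $\|H\|\le\beta$ and $\|H^{-1}\|\le2kd$. Rounding the entries, we find $(c',H')$ in a fixed set of $O(k^{d^2+d})$ pairs such that $|c-c'|$ and $\|H-H'\|$ are at most $1/(8kd)$. Then $\|H^{-1}H'-I\|\le\frac14$ and $|H^{-1}(c'-c)|\le\frac14$. So $Z_0:=(H')^{-1}(Z-c')$ satisfies $\frac12\B^d\subseteq Z_0\subseteq2d\B^d$.

By Lemma~\ref{lem:tools} ($2^\circ$), $Z_0$ is within Hausdorff distance $\theta$ of a member $Z_1$ of a fixed family of size $\exp(O(k))$. We have $Z_1\subseteq Z_0+\theta\B^d\subseteq(1+2\theta)Z_0$. Since $\|H'\|=O(1)$, the set $Z':=c'+(1+2\theta)^{-1}H'Z_1$ is as required.
\end{proof}

\begin{theorem}\label{th:approx}
There is a family $\mathcal F$ of at most $\exp(O(k))$ convex functions on $\R^s$, depending only on $n$, $\eps$ and $k$, with the following property. For every convex $1$-Lipschitz $g:\R^s\to\R$ there are $O(\eps^{-s/2}/k)$ functions $u_i$, each of which is affine or the sum of an affine function and a member of $\mathcal F$, such that
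$$
0\le g-\max_iu_i\lesssim\eps\qquad\mbox{on } 2\B^s .
$$
\end{theorem}

\begin{proof}
Put $r:=k^{1/s}\sqrt\eps\le1$, so that $\theta r^2=\eps$ and $r^{-s}=\eps^{-s/2}/k$. We identify an affine function $\mu$ on $\R^s$ with the point $(\nabla\mu,\mu(0))\in\R^d$.

\medskip\noindent\emph{Step 1: The family.}
Let $\eta:=\kappa/6$, and let $J$ be a positive integer. For $Z'\in\mathcal Z$ and $a\in\R^s$, define
$$
\pi_{Z'}(a):=\max_{\mu\in Z'}\mu(a),\qquad\Pi_{Z'}(a):=\max_{j\in J\Z^s}\big(\pi_{Z'}(a-j)+2\eta\langle j,a\rangle-\eta|j|^2\big).
$$
The term with index $j$ is at most
$$
\beta(1+|a|+|j|)+2\eta|a|^2-\frac\eta2|j|^2\ \le\ 3\eta|a|^2+\beta+\frac{5\beta^2}{4\eta}-\frac\eta4|j|^2 .
$$
So $\Pi_{Z'}$ is finite and convex, and we can fix $J\lesssim k^2$ such that
\begin{equation}\label{eq:periodic}
\pi_{Z'}(a)\le\Pi_{Z'}(a)\le\max\Big\{\pi_{Z'}(a),\ \frac\kappa2|a|^2-2s-2\Big\}\qquad\mbox{for all } a\in\R^s .
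\end{equation}
Let $\mathcal F$ consist of the functions $y\mapsto r^2\Pi_{Z'}(y/r-i)$ with $Z'\in\mathcal Z$ and $i\in\{0,\dots,J-1\}^s$. Then $\#\mathcal F\le\exp(O(k))$.

The function $\Pi_{Z'}(a)-\eta|a|^2=\max_j(\pi_{Z'}(a-j)-\eta|a-j|^2)$ is $J\Z^s$-periodic. Therefore, for \emph{every} $b\in r\Z^s$, the function $y\mapsto r^2\Pi_{Z'}((y-b)/r)$ is the sum of an affine function and a member of $\mathcal F$.

\medskip\noindent\emph{Step 2: Decomposition of the domain.}
Let $g$ be given. By Lemmas~\ref{lem:flat} and~\ref{lem:round}, $O(\eps^{-s/2}/k)$ of the affine minorants $\ell_v$ approximate $g$ within $7\eps$ at all $y\in2\B^s$ with $V(y)\cap S=\emptyset$.

For each remaining $y\in2\B^s$, choose $v(y)\in V(y)\cap S$. As in Dudley's construction \cite{Dudley74}, we group points by position and slope together. Split the remaining points into $O(r^{-s})$ classes such that, within a class, the vectors $y+v(y)\in4\B^s$ differ by at most $r$. By \eqref{eq:four}, $\langle y-y',v(y)-v(y')\rangle\ge-2\eps$. So for $y,y'$ in the same class,
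\begin{equation}\label{eq:class}
|y-y'|^2+|v(y)-v(y')|^2\le r^2+4\eps\le9r^2 .
\end{equation}
It suffices to find one function $u_i$ for each class.

\medskip\noindent\emph{Step 3: One class.}
Fix a class $X$ and $y_0\in X$. Put $v_0:=v(y_0)$, and choose $b\in r\Z^s$ with $|b-y_0|\le\sqrt s\,r$. Define
$$
\tilde g(a):=r^{-2}G(b+ra,v_0)\qquad\mbox{on}\qquad\tilde B:=\{a\mid|b+ra|\le3\}.
$$
By \eqref{eq:round}, $\kappa|y_0-y_{v_0}|^2\le\eps\le r^2$, and so $\kappa|b-y_{v_0}|^2\le(2s+2)r^2$. Using \eqref{eq:round} again, we get
\begin{equation}\label{eq:quadratic}
\tilde g(a)\ge\frac\kappa2|a|^2-2s-2\qquad\mbox{for all } a\in\tilde B .
\end{equation}
Let $Z$ be the compact convex set of all $\mu\in\beta\B^d$ with $\mu\le\tilde g$ on $\tilde B$. By \eqref{eq:quadratic}, it contains the ball with centre $(0,-2s-4)$ and radius $\sqrt\kappa=1/(2k)$. Take $Z'\subseteq Z$ from Lemma~\ref{lem:inner}. Then \eqref{eq:periodic} and \eqref{eq:quadratic} give $\Pi_{Z'}\le\tilde g$ on $\tilde B$.

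For $y\in X$, put $a_y:=(y-b)/r$ and $\mu_y(a):=r^{-2}(\ell_{v(y)}-\ell_{v_0})(b+ra)$. Then $\mu_y\le\tilde g$ on $\tilde B$ and $\mu_y(a_y)\ge\tilde g(a_y)-\theta$. By \eqref{eq:class}, $|a_y|\le3+\sqrt s$ and $|\nabla\mu_y|\le3$. Since $\mu_y(a_y)\ge-1$ and $\mu_y(a_{y_0})\le\tilde g(a_{y_0})\le1$, we get $|\mu_y(0)|\le10+3\sqrt s$. Hence $\mu_y\in Z$, and $\mu_y$ is within distance $O(\theta)$ of $Z'$. It follows that $\tilde g(a_y)-\Pi_{Z'}(a_y)\lesssim\theta$.

Thus $u:=\ell_{v_0}+r^2\Pi_{Z'}((\cdot-b)/r)$ satisfies $u\le g$ on $3\B^s$, and $g-u\lesssim\theta r^2=\eps$ on $X$. By Step~1, it has the required form.
\end{proof}

\section{Cone Separation with Prescribed Seminorms}\label{sec:main}

\subsection{One Seminorm}

For one seminorm, a direct argument gives constants that do not depend on the dimension. Assertion $2^\circ$ below is Dudley's bound \cite{Dudley74}. We repeat his proof in order to control the constant.

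\begin{theorem}\label{th:one}
There are absolute constants $c,c'>0$ such that the following assertions hold for all $n\ge3$ and every seminorm $\psi$ on $\R^n$:
\begin{itemize}
\item[$1^\circ$] There is $K\in\mathcal K$ with $N_{\{\psi\}}(K,\eps)\ge(c/\eps)^{(n-2)/2}$ for all $\eps\in(0,\frac12]$.
\item[$2^\circ$] For all $K\in\mathcal K$ and $\eps\in(0,\frac12]$ we have $N_{\{\psi\}}(K,\eps)\le(c'/\eps)^{(n-2)/2}$, and linear functions suffice for this bound.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ$ Let $f:=\psi(\cdot,1)$. Only points of $\B^d$ will be used. If $f$ is affine on $\B^d$, replacing it by $|\cdot|^2$ only adds cuts. So, normalizing as in Lemma~\ref{lem:local}, we may assume that $f\ge0=f(0)$ and $\max_{\B^d}f=1=f(q)$ with $|q|=1$. The subgradients of $f$ on $\frac12\B^d$ have norm at most $2$.

Put $x_0:=-q/4$, $\Lambda:=128$ and $\rho:=1/(64\Lambda)$. Let $S$ be the compact set of all $p\in x_0+\frac1{32}\B^d$ at which $f$ has a supporting function $T_p$, necessarily unique, with
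\begin{equation}\label{eq:above}
f\le T_p+\Lambda|\cdot-p|^2\qquad\mbox{on }\tfrac12\B^d .
\end{equation}
For $p\in S$, the identity $q=-4p+4(p-x_0)$ gives
\begin{equation}\label{eq:atq}
T_p(q)=5T_p(0)-4T_p(p)+4\langle\nabla T_p,p-x_0\rangle\le\tfrac14 .
\end{equation}

We first show that $S$ is large. For $w\in x_0+\frac1{64}\B^d$, let $p$ maximize $f-\Lambda|\cdot-w|^2$ over $\frac12\B^d$. Then $\Lambda|p-w|^2\le2|p-w|$, so $|p-w|\le\frac1{64}$. Hence $p\in S$ and $w=p-\nabla T_p/(2\Lambda)$. For $p,p'\in S$, the affine function $T_{p'}-T_p$ is nonnegative at $p'$. By \eqref{eq:above}, it is at most $4\Lambda|p-p'|^2$ on $p'+|p-p'|\B^d$. So $|\nabla T_{p'}-\nabla T_p|\le4\Lambda|p-p'|$, and $p\mapsto p-\nabla T_p/(2\Lambda)$ is $3$-Lipschitz on $S$. It follows that $\vol S\ge3^{-d}\vol(\frac1{64}\B^d)$.

Let $\omega$ be the uniform probability measure on the unit sphere of $\R^d$. The cap $\{\nu\mid\langle\nu,q\rangle\le-\frac12\}$ has measure at least $3^{-d}$, since the sphere has a $1$-net with at most $3^d$ points. Averaging over $x_1\in x_0+\frac3{64}\B^d$, we find $x_1$ such that
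$$
\Sigma:=\{\nu\mid|\nu|=1,\ \langle\nu,q\rangle\le-\tfrac12,\ x_1+\rho\nu\in S\}\qquad\mbox{satisfies}\qquad\omega(\Sigma)\ge27^{-d}.
$$
Let $C:=\conv((x_1+\rho\B^d)\cup\{q\})$, and define $K$ by \eqref{eq:section}. The constant $c$ will be at most $\rho/2$, so we may assume $\tau:=2\eps\le\rho$. For $\nu\in\Sigma$, the maximum of $\langle\nu,\cdot\rangle$ over $C$ is attained at $x_1+\rho\nu$. Hence $a_\nu:=x_1+(\rho+\tau)\nu\in\frac12\B^d$ has distance $\tau$ from $C$, and $(a_\nu,1)\in A_\eps(K)$ by Lemma~\ref{lem:chart} ($1^\circ$).

Let $u=\alpha f-\ell$ be a cut for $C$ that removes $a_\nu$. Put $p:=x_1+\rho\nu$, $\mu:=\alpha T_p-\ell\le u$ and $t:=|\nabla\mu|$. By \eqref{eq:atq} and \eqref{eq:above}, $\mu(q)<-\frac34\alpha$ and $\mu(a_\nu)>-\alpha\Lambda\tau^2\ge-\frac14\alpha$. As $|a_\nu-q|\le2$, we get $t>\alpha/4$. Let $\nu_0:=\nabla\mu/t$, and suppose that $u$ also removes $a_{\nu'}$. Since $\mu(x_1+\rho\nu_0)<0$, we obtain from \eqref{eq:above}
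$$
0<\frac{u(a_{\nu'})}t\le\frac{\mu(a_{\nu'})}t+4\Lambda|a_{\nu'}-p|^2\le\tau-\frac\rho2|\nu'-\nu_0|^2+\frac\rho8|\nu'-\nu|^2+\frac\tau8 .
$$
Add the same inequality for $\nu'=\nu$, and use $|\nu'-\nu_0|^2+|\nu-\nu_0|^2\ge\frac12|\nu'-\nu|^2$. This gives $|\nu'-\nu|^2\le18\tau/\rho=36\eps/\rho$.

A ball of radius $\varrho$ centred on the sphere has $\omega$-measure at most $\varrho^s$. So at least $27^{-d}(\rho/(36\eps))^{s/2}$ cuts are needed to remove all $a_\nu$, $\nu\in\Sigma$. Since $d\le2s$, the assertion holds with $c:=\rho/(36\cdot27^4)$.

\medskip\noindent
$2^\circ$ Let $C$ be as in \eqref{eq:section}. For $x\notin C$, let $\pi(x)$ be the nearest point of $C$, and let $\nu(x)$ be the unit vector in the direction $x-\pi(x)$. Both maps are $1$-Lipschitz on the sphere of radius $3$. Put $\delta:=\sqrt\eps/2$. By comparison of volumes, this sphere has a $\delta$-net with at most $2d(7/\delta)^s\le(28/\delta)^s$ points $w$. The affine functions $\langle\nu(w),\cdot-\pi(w)\rangle-\eps/2$ are negative on $C$.

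Let $\dist(x,C)\ge\eps$. Choose $w$ in the net within distance $\delta$ of the point where the ray from $\pi(x)$ through $x$ meets the sphere. Since $\langle\nu(x),\pi(x)-\pi(w)\rangle\ge0$,
$$
\langle\nu(w),x-\pi(w)\rangle\ge\eps\langle\nu(w),\nu(x)\rangle+\langle\nu(w)-\nu(x),\pi(x)-\pi(w)\rangle\ge\eps\Big(1-\frac{\delta^2}2\Big)-\delta^2>\frac\eps2 .
$$
Now apply Lemma~\ref{lem:chart} ($2^\circ$).
\end{proof}

\subsection{Finite Families of Seminorms}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $n\ge3$ there are $c_n,c_n'>0$ such that the following assertions hold for all integers $m\ge1$ and all $\eps\in(0,\frac12]$:
\begin{itemize}
\item[$1^\circ$] For every nonempty family $\Psi$ of at most $m$ seminorms on $\R^n$ there is $K\in\mathcal K$ with
$$
N_\Psi(K,\eps)\ge c_n\,\frac{\eps^{-(n-2)/2}}{\log(2m)} .
$$
\item[$2^\circ$] There is a family $\Psi$ of at most $m$ norms on $\R^n$ such that, for all $K\in\mathcal K$,
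$$
N_\Psi(K,\eps)\le\left\lceil c_n'\,\frac{\eps^{-(n-2)/2}}{\log(2m)}\right\rceil .
$$
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ$ Since $N_\Psi(K,\eps)\ge1$, we may assume $\eps\le1/288$. Apply Theorem~\ref{th:cuts} with $h:=\sqrt{288\eps}$ to the functions $x\mapsto\psi(x/6,1)$, $\psi\in\Psi$. Let $K$ correspond to $\frac16C$ as in \eqref{eq:section}. For $p\in P$ we have $\dist(p/6,\frac16C)\ge2\eps$, so $(p/6,1)\in A_\eps(K)$ by Lemma~\ref{lem:chart} ($1^\circ$).

Suppose that $\max_{i\le N}\varphi_i$ strictly separates $-K$ and $A_\eps(K)$, where $\varphi_i=x_i^*+\alpha_i\psi_i$. The functions $x\mapsto\varphi_i(x/6,1)$ are cuts for $C$, and together they remove all points of $P$. Hence $\eps^{-s/2}\lesssim\#P\lesssim N\log(2m)$.

\medskip\noindent
$2^\circ$ We first show that $\exp(O(\eps^{-s/2}))$ norms allow separation by one function. Take the family from Lemma~\ref{lem:tools} ($2^\circ$) with $\theta=\eps/4$. For each member $C'$, apply Lemma~\ref{lem:chart} ($3^\circ$) to $\dist(\cdot,C')$. Given $C$, choose $C'$ within Hausdorff distance $\eps/4$. There is a function \eqref{eq:bp} with $\varphi(\cdot,1)=\dist(\cdot,C')-\eps/2$ on $2\B^d$, and it separates by Lemma~\ref{lem:chart} ($2^\circ$).

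So we may assume $\log(2m)\lesssim\eps^{-s/2}$. If $m$ is bounded in terms of $n$, the assertion follows from Theorem~\ref{th:one} ($2^\circ$). It therefore suffices to find, for every $k\in[1,\eps^{-s/2}]$, a family of $\exp(O(k))$ norms with $N_\Psi(K,\eps)\lesssim\eps^{-s/2}/k$ for all $K\in\mathcal K$. One then takes for $k$ a small multiple of $\log(2m)$.

Fix $O(1)$ unit vectors $e\in\R^d$ such that every unit vector makes an angle of at most $\pi/4$ with one of them. For each $e$, write $x=y+ze$ with $y\in e^\perp\cong\R^s$. Let $C$ be as in \eqref{eq:section}, and let $g_e$ be the supremum of all $1$-Lipschitz affine functions of $y$ whose epigraph contains $C$. It is finite, convex and $1$-Lipschitz, and $z\ge g_e(y)$ on $C$. If $\dist(x,C)\ge\eps$, then $x$ has distance at least $\eps$ from a halfspace containing $C$. Choosing $e$ within angle $\pi/4$ of the inner normal of this halfspace, we get $z\le g_e(y)-\eps$.

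Apply Theorem~\ref{th:approx} with a small multiple of $\eps$ in place of $\eps$. For each $e$ it gives $O(\eps^{-s/2}/k)$ functions $u_{e,i}$ with $0\le g_e-\max_iu_{e,i}\le\eps/3$ on $2\B^s$. The functions
$$
x=y+ze\ \longmapsto\ u_{e,i}(y)-z-\eps/2
$$
are negative on $C$. At each $x\in2\B^d$ with $\dist(x,C)\ge\eps$, one of them is positive.

Let $\Psi$ consist of the norms that Lemma~\ref{lem:chart} ($3^\circ$) assigns to the functions $y+ze\mapsto f(y)$, for all $e$ and all $f\in\mathcal F$. This family has $\exp(O(k))$ members and does not depend on $K$. On $2\B^d$, each of the displayed functions equals $(x^*+\alpha\psi)(\cdot,1)$ for some $x^*\in E^*$, $\alpha\in\{0,1\}$ and $\psi\in\Psi$. Lemma~\ref{lem:chart} ($2^\circ$) completes the proof.
\end{proof}

Together with Remark~\ref{rem:cover}, the theorem shows how many norms the separation theorem of \cite{GKT} needs in order to cover all pairs in our class.

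\begin{corollary}
Assume that $n\ge3$ and $\eps\in(0,\frac12]$. Let $m_\eps$ be the least size of a family of norms on $\R^n$ such that, for every $K\in\mathcal K$, the cones $K$ and $A_\eps(K)$ satisfy \eqref{eq:hull} for some norm in the family. Then
$$
\eps^{-(n-2)/2}\lesssim\log(2m_\eps)\lesssim\eps^{-(n-2)/2}.
$$
\end{corollary}

\section{Conclusions}\label{sec:concl}

For the cones in $\mathcal K$ and a gap $\eps$, the worst-case cost of separation by a maximum of Bishop-Phelps type functions is now known up to factors that depend only on the dimension. No fixed seminorm, and no fixed finite family of seminorms, improves the order $\eps^{-(n-2)/2}$ achieved by linear functions. Saving a large factor $k\le\eps^{-(n-2)/2}$ is possible, and the number of seminorms that it takes is exponential in $k$.

These are worst-case statements, and for a particular pair of cones one function may be enough. In Theorem~\ref{th:main}, the difficult cone and the good family both depend on $\eps$, and we have not determined how the constants depend on $n$. Our results concern maxima only. Minima of Bishop-Phelps type functions, and functions that contain a weighted sum of several prescribed seminorms, are not covered.

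\end{document}
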